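# The Query Complexity of Training Data Reconstruction under Metric Differential Privacy in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many outputs of an $\epsilon$-metric differentially private learner an informed adversary needs in order to recover a training sample to within distance $\beta$. For *every $d$-dimensional normed space* $X$ and every $\beta\le c/\epsilon$, we determine this number *up to universal constants*. It is $\Theta(\mathsf D(X)/\epsilon^2\beta^2)$, where $\mathsf D(X)$ is the value of an explicit Gaussian design problem. For the classical norms, $\mathsf D(X)$ equals the dimension times the Dvoretzky dimension. The proof shows that every private learner, however nonlinear, is at most a constant factor easier to attack than one that releases noisy linear measurements. Adaptivity saves the adversary at most a factor $O(\log^2 d)$. For general metric spaces of doubling dimension $d$, we show that the largest possible query complexity is *cubic* in $d$, up to one logarithmic factor. These results replace the previously claimed linear dependence on dimension, which fails even in Euclidean space.

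## 1 Introduction

Trained models can reveal their training samples verbatim (Carlini et al., 2021). Differential privacy (DP) limits such reconstruction, even by an adversary who knows all the other samples (Balle et al., 2022; Guo et al., 2022). For locations, embeddings and other geometric data, the natural guarantee is metric DP (Chatzikokolakis et al., 2013), under which two inputs are hard to distinguish when they are close. Each release weakens this protection, so a learner needs to know when to stop answering.

Mukherjee and Lokam (2023) formalized this as a problem of query complexity. For metric DP they gave the lower bound $\Omega(\tilde d/\epsilon^2\beta^2)$, where $\tilde d$ is the metric entropy of the unit ball, and stated that it is tight up to logarithms. All norms on $\mathbb R^d$ have $\tilde d=\Theta(d)$, so this bound cannot distinguish between them. We show that the choice of metric changes the answer by polynomial factors. Our question is: *how does the geometry of the data determine the number of queries that metric DP makes safe?*

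### 1.1 Contributions

Throughout, the query complexity is the least number of queries at which some $\epsilon$-metric DP learner admits reconstruction. Fewer queries are safe for every such learner.

**Reconstruction Attacks in Every Normed Space.** For $X=(\mathbb R^d,\|\cdot\|)$ with dual norm $\|\cdot\|_*$, and a standard Gaussian vector $g$, let
$$\mathsf D(X)=\inf\Big\{\mathbb E\|\Sigma^{-1/2}g\|^2:\ \Sigma\in\operatorname{conv}\{uu^\top:\|u\|_*\le1\},\ \Sigma\succ0\Big\}.$$

**Theorem 1 (Normed Spaces, Informal).** *For every $X$ and every $\beta\le c/\epsilon$, the query complexity is $\Theta(\mathsf D(X)/\epsilon^2\beta^2)$, with universal constants. Choosing the learners adaptively reduces it by at most a factor $O(\log^2 (2d))$.*

| Norm | Order of $\mathsf D(X)$ |
|---|---|
| $\ell_p$ with $1\le p\le2$; nuclear norm on square matrices | $d^2$ |
| $\ell_p$ with $2\le p\le\log d$ | $p\,d^{1+2/p}$ |
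| operator norm on square matrices | $d^{3/2}$ |
| $\ell_\infty$ | $d\log d$ |

For matrices, $d$ is the number of entries. We prove a stronger statement than Theorem 1. To each private learner we associate one linear learner that is at least as vulnerable, up to a constant, *in all error norms simultaneously*.

**Reconstruction Attacks in General Metric Spaces.** Normed spaces never require more than $O(d^2/\epsilon^2\beta^2)$ queries in the range above. Other geometries give more protection.

**Theorem 2 (General Spaces, Informal).** *In every metric space of doubling dimension at most $d$, the query complexity is $O(1+d^3\log (2d)/\epsilon^2\beta^2)$. For all large $d$ there is such a space in which it is $\Omega(d^3/\epsilon^2\beta^2)$ for every $\beta\le cd/\epsilon$.*

## 2 Notation and Preliminaries

The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Logarithms are natural, and $L=\log(ed)$. We write $|\cdot|$ for the Euclidean norm, $B_*$ for the unit ball of $\|\cdot\|_*$, and $G_\Sigma=\Sigma^{-1/2}g$.

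A metric space has *doubling dimension at most $d$* if each ball of radius $2r$ is covered by $2^d$ balls of radius $r$. We take $d\ge1$. A ball of radius $R\ge r$ then contains at most $(4R/r)^d$ points of any $r$-separated set.

### 2.1 Metric Differential Privacy

The training samples other than the target are fixed and public. We therefore identify a learner $\mathcal M$ with the kernel $z\mapsto P_z$ that sends the target to the output distribution. Output spaces are standard Borel.

**Definition 3 (Chatzikokolakis et al., 2013).** A learner on $(\mathcal Z,\rho)$ is *$\epsilon$-metric DP* ($\epsilon$-mDP) if $P_z(T)\le e^{\epsilon\rho(z,z')}P_{z'}(T)$ for all $z,z'$ and all events $T$.

### 2.2 Designs

A *design* is a matrix in the compact convex set $\mathcal S(X)=\operatorname{conv}\{uu^\top:u\in B_*\}$. Let $\Sigma_0$ be a design of maximal determinant. Differentiating $\log\det$ from $\Sigma_0$ towards $uu^\top$ gives $u^\top\Sigma_0^{-1}u\le d$ for all $u\in B_*$ (Kiefer and Wolfowitz, 1960).

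We call a design *regular* if $\Sigma\succeq\Sigma_0/2$. A regular design satisfies
$$u^\top\Sigma^{-1}u\le2d\qquad\text{for all }u\in B_*.\tag{1}$$
For any design $\Sigma$, the design $(\Sigma+\Sigma_0)/2$ is regular and dominates $\Sigma/2$. Restricting to regular designs therefore changes $\mathsf D(X)$ by at most a factor of two.

## 3 The Reconstruction Game

We use the game of Mukherjee and Lokam (2023). The adversary $\mathcal A$ knows $\mathcal M$, receives independent outputs $H_1,\dots,H_n\sim P_z$, and returns an estimate $\hat z$. Define
$$\mathcal V(\mathcal M,n)=\inf_{\mathcal A}\sup_{z\in\mathcal Z}\mathbb E\,\rho(\hat z,z)^2,\qquad \mathcal V_n=\inf_{\epsilon\text{-mDP }\mathcal M}\mathcal V(\mathcal M,n).$$
The query complexity is $n^*(\beta)=\min\{n\ge1:\mathcal V_n\le\beta^2\}$.

We also consider an *adaptive* adversary, who selects a new $\epsilon$-mDP learner for each query after seeing the earlier outputs. The corresponding value is $\mathcal V_n^{\rm ad}\le\mathcal V_n$.

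## 4 Data Reconstruction Attacks in Normed Spaces

Let $\mathcal Z=X$. The first three results below are proved in Appendix B.

**Theorem 4 (Lower Bound for Every Learner and Every Norm).** *For every $\epsilon$-mDP learner on $X$ there is a regular design $\Sigma$ with the following property. For every $n\ge dL$, every adversary and every norm $\|\cdot\|_Y$ on $\mathbb R^d$,*
$$\sup_z\mathbb E\|\hat z-z\|_Y\ \ge\ \frac{c}{\epsilon\sqrt n}\,\mathbb E\|G_\Sigma\|_Y .$$

Given a design $\Sigma$, define the *linear learner* $\mathcal L_\Sigma$ as follows. It independently draws:

- a functional $u\in B_*$ from a distribution with $\mathbb Euu^\top=\Sigma$;
- a Laplace variable $\eta$ of scale $2/\epsilon$;
- a vector $\zeta$ with density proportional to $e^{-\epsilon\|\zeta\|/2}$, as in Hardt and Talwar (2010).

It releases $(u,\ \langle u,z\rangle+\eta,\ z+\zeta)$, which is $\epsilon$-mDP. The last component is used only on a rare failure event.

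**Theorem 5 (Matching Upper Bound).** *Let $\Sigma$ be regular and $n\ge128\,dL$. A least-squares adversary against $\mathcal L_\Sigma$ satisfies, for every $z$ and every norm $\|\cdot\|_Y$,*
$$\mathbb E\|\hat z-z\|_Y^2\le\frac{C}{n\epsilon^2}\,\mathbb E\|G_\Sigma\|_Y^2 .$$

**Proposition 6 (Values of $\mathsf D$).** *Every $X$ satisfies $c\,dL\le\mathsf D(X)\le d^2$. If the norm is invariant under a subgroup of $O(d)$ that acts irreducibly, then*
$$\mathsf D(X)=d\cdot k(X),\qquad\text{where } k(X)=\frac{\mathbb E\|g\|^2}{\max_{|x|=1}\|x\|^2}.$$

The quantity $k(X)$ is Milman's Dvoretzky dimension. Standard estimates of Gaussian norms now give the table in Section 1.1.

Gaussian norms satisfy $\mathbb E\|G\|^2\asymp(\mathbb E\|G\|)^2$, so Theorems 4 and 5 match. Since $\mathcal V_n$ is nonincreasing in $n$, we obtain our main result.

**Corollary 7 (Query Complexity).** *For every $X$ and every $n\ge128\,dL$,*
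$$\mathcal V_n\asymp\frac{\mathsf D(X)}{n\epsilon^2}.$$
*Consequently $n^*(\beta)\asymp\mathsf D(X)/\epsilon^2\beta^2$ whenever $\epsilon\beta\le c\sqrt{\mathsf D(X)/dL}$. This includes all $\epsilon\beta$ below a universal constant.*

**Range of Validity.** Some condition on $n$ is necessary. Proposition 8 gives $\mathcal V_n\ge d^2/n^2\epsilon^2$ in every norm. In $\ell_\infty$ this is much larger than $\mathsf D(X)/n\epsilon^2$ when $n\ll d/\log d$. We do not determine $\mathcal V_n$ for general norms when $n\ll dL$.

### 4.1 Comparison to Prior Work

Mukherjee and Lokam (2023) state that $O(d\log^2d/\epsilon^2\beta^2)$ queries suffice in Euclidean space. Their proof averages noise with density proportional to $e^{-\epsilon|x|}$ and bounds its second moment by $O(d\log^2d/\epsilon^2)$. The length of this noise has a Gamma distribution, and its second moment is in fact $d(d+1)/\epsilon^2$. No other learner attains the stated bound, as the next result shows. It is proved in Appendix C.

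**Proposition 8.** *For all $n\ge1$ and all $X$, $\mathcal V_n^{\rm ad}\ge d^2/n^2\epsilon^2$. In Euclidean space,*
$$\frac{d^2}{n\epsilon^2}\le\mathcal V_n^{\rm ad}\le\mathcal V_n\le\frac{d(d+1)}{n\epsilon^2}.$$

The Euclidean case needs only Fisher information. For general norms, a bound on the Fisher information of the error is insufficient. The density $\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$ has Fisher matrix $\pi^2I$ and $\ell_\infty$ norm at most $1$. The Gaussian with the same Fisher matrix has $\ell_\infty$ norm of order $\sqrt{\log d}$. Theorem 4 uses the independence of the queries to exclude such savings, even when the learner is designed for the given $n$.

### 4.2 Adaptive Adversaries

Let $K(X)$ be the Gaussian K-convexity constant. It is the least $K$ such that every $\Psi:\mathbb R^d\to X^*$ satisfies
$$\mathbb E\|Bg\|_*^2\le K^2\,\mathbb E\|\Psi(g)\|_*^2,\qquad\text{where } B=\mathbb E[\Psi(g)g^\top].$$
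One always has $K(X)\le CL$. For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, $K(X)$ is bounded in terms of $p$ alone (see Pisier, 1989). The following is proved in Appendix C.

**Theorem 9 (Lower Bound for Adaptive Adversaries).** *For every $X$ and every $n\ge1$,*
$$\mathcal V_n^{\rm ad}\ge\frac{\mathsf D(X)}{\pi K(X)^2(n+1)\epsilon^2}.$$

## 5 Data Reconstruction Attacks in General Metric Spaces

We return to the nonadaptive game and allow any doubling space, bounded or not. The proofs are in Appendix D.

**Theorem 10 (Cubic Lower Bound).** *For every integer $d\ge9$ there is a locally compact metric space of doubling dimension at most $d$ in which, for all $\epsilon>0$ and $n\ge1$,*
$$\mathcal V_n\gtrsim\frac{d^2}{\epsilon^2}\min\Big\{1,\frac dn\Big\}.$$

**Theorem 11 (Upper Bound for Every Doubling Space).** *In every metric space of doubling dimension at most $d$, for all $\epsilon>0$ and $n\ge1$,*
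$$\mathcal V_n\lesssim\frac{d^2}{\epsilon^2}\min\Big\{1,\frac{dL}n\Big\}.$$

**Dimension Dependence.** In the space of Theorem 10, one query achieves error $Cd/\epsilon$, while error $cd/\epsilon$ requires $\Omega(d)$ queries. In Euclidean space the same improvement takes a constant number of queries. We do not know whether the factor $L$ in Theorem 11 is necessary.

## 6 Proof Sketch

### 6.1 Lower Bounds

Draw the target $Z$ from a prior, and let $\xi=\hat z-Z$ be the adversary's error. We ask how well $V+\xi$ reveals an independent shift $V$. Since $V+\xi=\hat z-(Z-V)$, this information is bounded by a sum over the individual queries.

A differential inequality bounds each term by the log-moment generating function of $V$, evaluated at the learner's score. This function can be large if $V$ has heavy tails. We therefore first reveal a noisy copy of $V$, which costs little information and reduces the function to a variance. Privacy forces the second moment of the score to be a multiple of a design.

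In the coordinates given by that design, we conclude that shifts of length $r$ convey only $O(r^2)$ nats. Talagrand's partitioning theorem then shows that $\xi$ is as large as a Gaussian in every norm.

For Theorem 10 we use an expander on about $2^d$ vertices. Its diameter is of order $d$, but its Lipschitz functions have constant variance. Each query therefore reveals very little, while reconstruction needs about $d$ bits.

### 6.2 Upper Bounds

Theorem 5 follows from matrix concentration. For Theorem 11, each query draws a random partition at a random scale, gives each cell a random sign, and releases a noisy version of the sign at the target. The adversary maximizes the likelihood over a net.

## Appendix A. Technical Lemmas

**Lemma 12 (Densities).** *An $\epsilon$-mDP learner on a separable space has jointly measurable positive densities $p(z,h)$ with respect to $\nu=P_{z_0}$, such that $\log p(\cdot,h)$ is $\epsilon$-Lipschitz for every $h$.*

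*Proof.* For $z$ in a countable dense set, the required inequalities between densities hold outside a single null set. Set $p=1$ on that null set and extend in $z$ by continuity. The extension is a density of $P_z$, because $z\mapsto P_z$ is continuous in total variation. ∎

In a normed space, the theorems of Rademacher and Fubini show that $\nabla_z\log p$ exists almost everywhere and lies in $\epsilon B_*$.

**Lemma 13 (Talagrand, 2021).** *Let $T\subset\mathbb R^d$ be bounded, and let $F$ be a nonnegative increasing function of its nonempty subsets. Suppose that*
$$F\Big(\bigcup_{i\le m}T_i\Big)\ge\kappa a\sqrt{\log m}+\min_iF(T_i)$$
*whenever $m\ge2$, the points $t_1,\dots,t_m\in T$ satisfy $a\le|t_i-t_j|\le32a$ for $i\neq j$, and each $T_i\subset T$ lies within distance $a/8$ of $t_i$. Then*
$$\mathbb E\sup_{t\in T}\langle t,g\rangle\lesssim F(T)/\kappa+\operatorname{diam}T.$$

This is Theorem 2.9.1 of that book with $r=16$, followed by the generic chaining bound.

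**Lemma 14 (Tropp, 2012).** *Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite $d\times d$ matrices.*

1. *If $\mathbb EA_1=I$ and $A_1\preceq RI$, then $\mathbb P[\lambda_{\min}(\sum A_t)\le n/2]\le de^{-n/(8R)}$.*
2. *If $\theta>0$ and $\mathbb Ee^{\theta A_1}\preceq e^{b}I$, then $\mathbb E\lambda_{\max}(\sum A_t)\le(\log d+nb)/\theta$.*

**Lemma 15 (Fano).** *Let $J$ be uniform on $m\ge2$ points and let $Y$ be an observation.*

1. *If $I(J;Y)\le0.01\log m$, then every guess of $J$ from $Y$ fails with probability at least $1/4$.*
2. *A list of at most $m'<m$ points computed from $Y$ contains $J$ with probability at most $(I(J;Y)+\log2)/\log(m/m')$.*

## Appendix B. Analysis of Data Reconstruction in Normed Spaces

### B.1 Lower Bound: Proof of Theorem 4

For a finitely supported law $\mu$ on $\mathbb R^d$, write $\Lambda_\mu(\theta)=\log\mathbb E_{V\sim\mu}e^{\langle\theta,V-\mathbb EV\rangle}$.

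**Lemma 16 (Information in a Shift).** *Let $(Z,H)$ have density $q(z,h)$ with respect to $\mathrm{Leb}\otimes\nu$, where $\log q(\cdot,h)$ is Lipschitz uniformly in $h$. Let $S=\nabla_z\log q(Z,H)$, and let $V\sim\mu$ be independent of $(Z,H)$. Then*
$$I(V;\,Z-V,H)\le(e-1)\,\mathbb E\Lambda_\mu(S).$$

*Proof.* Put $Y_s=Z-sV$ and
$$\mathcal I(s)=I(V;Y_s,H)=-\mathbb E\log\sum_{v}\mu(v)\frac{q(Z+s(v-V),H)}{q(Z,H)}.$$
The integrand is Lipschitz in $s$ with a deterministic constant. At each fixed $s$ it is almost surely differentiable. We may therefore differentiate under the expectation.

Given $(Z,H,V)$, draw $V'$ from the posterior $\mu(\cdot\mid Y_s,H)$. Then
$$\mathcal I'(s)=-\mathbb E\langle\nabla\log q(Y_s+sV',H),\,V'-V\rangle .$$
Given $(Y_s,H)$, the variables $V$ and $V'$ are exchangeable. Swapping them, and then using the independence of $V$ and $S$, gives
$$\mathcal I'(s)=\mathbb E\langle S,V'-V\rangle=\mathbb E\langle S,V'-\mathbb EV\rangle .$$
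Condition on $(Z,H,V)$ and apply the Donsker–Varadhan inequality:
$$\mathbb E\big[\langle S,V'-\mathbb EV\rangle\mid Z,H,V\big]\le\mathsf{KL}\big(\mu(\cdot\mid Y_s,H)\,\|\,\mu\big)+\Lambda_\mu(S).$$
Hence $\mathcal I'\le\mathcal I+\mathbb E\Lambda_\mu(S)$. Since $\mathcal I(0)=0$, Grönwall's inequality gives the claim. ∎

**Lemma 17 (A Gaussian Hint).** *Let $V\sim\mu$ with $|V|\le r$. Let $W=V+g$ with $g$ independent of $V$, and let $\mu_w$ be the law of $V$ given $W=w$. If $|\theta|^2\le1/L$, then*
$$\mathbb E\Lambda_{\mu_W}(\theta)\le\tfrac12\big(e^3\,\mathbb E\langle\theta,V\rangle^2+r^2|\theta|^2/d\big).$$

*Proof.* We have $\mu_w(v)\propto\mu(v)e^{\langle w,v\rangle-|v|^2/2}$, so tilting $\mu_w$ by $e^{s\langle\theta,v\rangle}$ gives $\mu_{w+s\theta}$. Let $\psi(w)=\operatorname{Var}_{\mu_w}\langle\theta,\cdot\rangle$. Taylor's formula gives
$$\Lambda_{\mu_w}(\theta)=\int_0^1(1-s)\,\psi(w+s\theta)\,ds.$$

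Fix $s\in[0,1]$. The event $\langle\theta,g\rangle>2$ has probability at most $e^{-2L}\le1/d$, and $\psi\le r^2|\theta|^2$ everywhere. Outside this event, $g+s\theta$ lies in the half-space $\{x:\langle\theta,x\rangle\le3\}$. There its density is at most $e^3$ times that of $g$. Therefore
$$\mathbb E\psi(W+s\theta)\le e^3\,\mathbb E\psi(W)+r^2|\theta|^2/d.$$
Finally, $\mathbb E\psi(W)\le\mathbb E\langle\theta,V\rangle^2$ by the law of total variance. ∎

The next lemma is a variant of a theorem of Pathak and Zhivotovskiy (2026). They assume a KL bound between all translates, whereas we have only a bound on mutual information.

**Lemma 18 (From Information to Norms).** *Let $\xi$ be a random vector in $\mathbb R^d$. Suppose that $I(V;V+\xi)\le20r^2$ for every $r$ and every independent, finitely supported $V$ with $|V|\le r$. Then $\mathbb E\|\xi\|_Y\gtrsim\mathbb E\|g\|_Y$ for every norm.*

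*Proof.* We may assume that $\xi$ is integrable. We may also center it, which preserves the hypothesis and at most doubles $\mathbb E\|\xi\|_Y$. Let $T$ be the dual unit ball of $Y$. The function $F(A)=\mathbb E\sup_{t\in A}\langle t,\xi\rangle$ is nonnegative and increasing.

Take $t_i$ and $T_i$ as in Lemma 13, and put $U=\bigcup_iT_i$. Let $J$ be uniform on $[m]$ and independent of $\xi$. Observe
$$y=\xi+\lambda t_J,\qquad \lambda=c_1\sqrt{\log m}/a.$$
Apply the hypothesis to $V=\lambda(t_J-t_1)$, for which $|V|\le32\lambda a$. For small $c_1$ it gives $I(J;y)\le0.01\log m$.

Guess $J$ by maximizing $\Phi_j=\sup_{t\in T_j}(\langle t,y\rangle-\lambda|t|^2/2)$. By Lemma 15, the guess is wrong with probability at least $1/4$. Moreover,
$$\Phi_j-\tfrac\lambda2|t_J|^2=\sup_{t\in T_j}\big(\langle t,\xi\rangle-\tfrac\lambda2|t-t_J|^2\big).$$
Here $|t-t_J|\le a/8$ on $T_J$, and $|t-t_J|\ge7a/8$ on every other $T_j$. A wrong guess therefore implies
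$$\sup_{t\in U}\langle t,\xi\rangle-\sup_{t\in T_J}\langle t,\xi\rangle\ge\tfrac38\lambda a^2 .$$
The left side is always nonnegative. Taking expectations,
$$F(U)\ge\min_jF(T_j)+\tfrac3{32}c_1a\sqrt{\log m}.$$
This is the hypothesis of Lemma 13. The case of two singletons also gives $\operatorname{diam}T\lesssim F(T)$. Hence $\mathbb E\|g\|_Y\lesssim F(T)=\mathbb E\|\xi\|_Y$. ∎

*Proof of Theorem 4.* Draw $Z$ with density $p_0(z)\propto e^{-\epsilon\|z\|}$. Let $q(z,h)=p_0(z)p(z,h)$ and $S=\nabla_z\log q(Z,H_1)$. Since $S\in2\epsilon B_*$, we have $\mathbb ESS^\top=4\epsilon^2\Sigma_1$ for some design $\Sigma_1$. Set $\Sigma=(\Sigma_1+\Sigma_0)/2$. This regular design does not depend on $n$, on the adversary, or on $Y$.

Change coordinates by $z\mapsto(8n\epsilon^2\Sigma)^{1/2}z$. The score is multiplied by the inverse matrix. In the new coordinates, by (1),
$$\mathbb ESS^\top\preceq I/n,\qquad|S|^2\le d/n\le1/L.\tag{2}$$

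Let $\xi=\hat z-Z$. Let $V$ be finitely supported with $|V|\le r$, and let $W=V+g$, with $(V,W)$ independent of the game. Apply Lemma 16 conditionally on $W$. Since $S$ is independent of $(V,W)$, Lemma 17 and (2) then give
$$I(V;Z-V,H_1\mid W)\le(e-1)\,\mathbb E\Lambda_{\mu_W}(S)\le\frac{(e-1)(e^3+1)}2\cdot\frac{r^2}n\le\frac{19r^2}{n}.$$

The vector $V+\xi=\hat z-(Z-V)$ is a randomized function of $(Z-V,H_{1:n})$. Given $(V,Z-V,W)$, the outputs $H_t$ are i.i.d. Therefore
$$\begin{aligned}I(V;V+\xi)&\le I(V;W)+I(V;Z-V\mid W)+n\,I(V;H_1\mid Z-V,W)\\&\le r^2/2+n\,I(V;Z-V,H_1\mid W)\ \le\ 20r^2 .\end{aligned}$$
Lemma 18 applies. In the original coordinates it reads
$$\mathbb E\|\hat z-Z\|_Y\gtrsim\mathbb E\|(8n\epsilon^2\Sigma)^{-1/2}g\|_Y.$$
The worst-case error is at least this average error. ∎

### B.2 Upper Bound: Proof of Theorem 5

Let $w_t=\Sigma^{-1/2}u_t$ and $Q=\sum_tw_tw_t^\top$. Then $\mathbb Ew_tw_t^\top=I$, and $|w_t|^2\le2d$ by (1). Let $\mathcal G$ be the event $Q\succeq\frac n2I$. On $\mathcal G$ the adversary returns the least-squares estimate from the values $\langle u_t,z\rangle+\eta_t$. Otherwise it returns $z+\zeta_1$.

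*Error on $\mathcal G$.* Write the Laplace variables as $\eta_t=\sqrt{8E_t}\,g_t/\epsilon$, with $E_t$ standard exponential and $g_t$ standard normal. Put $Q'=\sum_tE_tw_tw_t^\top$. Given all $u_t$ and $E_t$, the vector
$$\Sigma^{1/2}(\hat z-z)=Q^{-1}\sum_t\eta_tw_t$$
is a centered Gaussian with covariance
$$\frac8{\epsilon^2}Q^{-1}Q'Q^{-1}\preceq\frac{32\lambda_{\max}(Q')}{n^2\epsilon^2}I.$$
For $\theta=1/(4d)$,
$$\mathbb Ee^{\theta E_1w_1w_1^\top}=I+\mathbb E\frac{\theta\,w_1w_1^\top}{1-\theta|w_1|^2}\preceq e^{2\theta}I.$$
Lemma 14 gives $\mathbb E\lambda_{\max}(Q')\le4d\log d+2n\le3n$. The expectation of a convex function of a centered Gaussian increases with the covariance. Hence
$$\mathbb E\big[\|\hat z-z\|_Y^2\mathbf 1_{\mathcal G}\big]\le\frac{96}{n\epsilon^2}\mathbb E\|G_\Sigma\|_Y^2 .$$

*Error off $\mathcal G$.* Every $y$ in the dual ball of $Y$ satisfies $y^\top\Sigma^{-1}y\le\mathbb E\|G_\Sigma\|_Y^2$. Every design satisfies $x^\top\Sigma x\le\|x\|^2$. By Cauchy–Schwarz, $\|x\|_Y^2\le\|x\|^2\,\mathbb E\|G_\Sigma\|_Y^2$ for all $x$.

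The vector $\zeta_1$ is independent of $\mathcal G$, and $\mathbb E\|\zeta_1\|^2=4d(d+1)/\epsilon^2$. Lemma 14 gives $\mathbb P[\mathcal G^c]\le de^{-n/(16d)}$. For $n\ge128\,dL$, the product of these two quantities is $O(1/n\epsilon^2)$. ∎

### B.3 Proof of Proposition 6

Since $\|x\|^2\le d\,x^\top\Sigma_0x$, the design $\Sigma_0$ gives $\mathsf D(X)\le d^2$.

For the lower bound, take a nonsingular design and choose coordinates in which $\mathbb Euu^\top=I$. For each subspace $F$ of dimension at most $d/2$, we have $\mathbb E\operatorname{dist}(u,F)^2\ge d/2$. Choose vectors of $B_*$ successively, each at distance at least $\sqrt{d/2}$ from the span of the previous ones. Together with the origin, this gives $\lfloor d/2\rfloor+2$ points at mutual distances at least $\sqrt{d/2}$. Sudakov's minoration yields $\mathbb E\|g\|\gtrsim\sqrt{dL}$.

Now assume irreducibility, and pass to the closure of the group. The average of $\theta A\theta^\top$ over the group is $(\operatorname{tr}A/d)I$ for every symmetric $A$. Let $b=\max_{|x|=1}\|x\|=\max_{u\in B_*}|u|$. Averaging $uu^\top$ for a maximizer $u$ shows that $b^2I/d$ is a design. So $\mathsf D(X)\le d\,k(X)$.

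Conversely, the function $\ell(A)=(\mathbb E\|Ag\|^2)^{1/2}$ is convex and invariant under these conjugations. Every design has $\operatorname{tr}\Sigma\le b^2$. By Jensen's inequality,
$$\ell(\Sigma^{-1/2})\ge\frac{\operatorname{tr}\Sigma^{-1/2}}d\,\ell(I)\ge\Big(\frac{\operatorname{tr}\Sigma}d\Big)^{-1/2}\ell(I)\ge\frac{\sqrt d}b\,\ell(I).\qquad∎$$

## Appendix C. Analysis of Adaptive Adversaries

Draw $Z$ with density $p_0\propto e^{-\epsilon_0\|z\|}$. We bound the average error, so we may fix the adversary's coins. We may also assume that $\xi=Z-\hat z$ has a finite second moment.

Apply Lemma 12 to each step. The joint density of the target and the transcript is
$$q(z,h)=p_0(z)\prod_{t\le n}p_t(z,h_t\mid h_{<t}),$$
with respect to $\mathrm{Leb}\otimes\nu$, where $\nu$ is the law of the transcript at $z=0$. Its score is $S=S_0+\dots+S_n$, with $\|S_0\|_*\le\epsilon_0$ and $\|S_t\|_*\le\epsilon$ for $t\ge1$.

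Differentiating the normalization of $p_t$ gives $\mathbb E[S_t\mid Z,H_{<t}]=0$ for $t\ge1$. Hence
$$\mathbb ESS^\top=\sum_{t=0}^n\mathbb ES_tS_t^\top.\tag{3}$$

### C.1 Proof of Proposition 8

Integration by parts in $z$, for each fixed transcript, gives $\mathbb E\langle S,\xi\rangle=-d$. Thus $d\le(n\epsilon+\epsilon_0)\,\mathbb E\|\xi\|$.

In Euclidean space, (3) and Cauchy–Schwarz give $d^2\le(n\epsilon^2+\epsilon_0^2)\,\mathbb E|\xi|^2$. This is the van Trees argument (Gill and Levit, 1995). Let $\epsilon_0\to0$ in both bounds.

For the upper bound, add noise with density proportional to $e^{-\epsilon|x|}$ and average the $n$ outputs. ∎

### C.2 Proof of Theorem 9

Take $\epsilon_0=\epsilon$. By (3), $\mathbb ESS^\top=(n+1)\epsilon^2\Sigma$ for a design $\Sigma$. This design is nonsingular, because $p_0$ is not constant along any direction. Choose coordinates in which $\mathbb ESS^\top=I$. In these coordinates,
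$$\ell^2:=\mathbb E\|g\|^2\ge\frac{\mathsf D(X)}{(n+1)\epsilon^2}.$$
The error has density $f(x)=\int q(x+\hat z(h),h)\,d\nu(h)$. It is positive and log-Lipschitz. For every unit vector $v$,
$$\int|\partial_vf|\le\mathbb E|\langle S,v\rangle|\le1.$$

*A Gaussian coupling.* Fix any orthonormal basis $e_1,\dots,e_d$. Let $F_i$ be the conditional distribution function of $\xi_i$ given $\xi_{<i}$, and let $\Phi$ be the standard normal distribution function. Put $g_i'=\Phi^{-1}(F_i(\xi_i))$. This is the Knothe–Rosenblatt coupling, and $g'$ is a standard Gaussian vector.

Let $M_i$ be the supremum of the conditional density $F_i'$. The supremum of a density on $\mathbb R$ is at most half its total variation. So $\mathbb EM_i\le\frac12\int|\partial_if|\le\frac12$.

Given $\xi_{<i}$, we have $\xi_i=T_i(g_i')$, where $T_i=F_i^{-1}\circ\Phi$. The function $T_i-\Phi/M_i$ is nondecreasing, so it has nonnegative correlation with $g_i'$. Since $\mathbb E[g_i'\Phi(g_i')]=1/(2\sqrt\pi)$, Jensen's inequality gives
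$$\mathbb E[\xi_ig_i']\ge\mathbb E\frac1{2\sqrt\pi M_i}\ge\frac1{\sqrt\pi}.\tag{4}$$

*Duality.* Choose $\Psi$ with $\mathbb E\|\Psi(g)\|_*^2=1$ and $\mathbb E\langle\Psi(g),g\rangle=\ell$. The matrix $B=\mathbb E[\Psi(g)g^\top]$ has trace $\ell$, and $\mathbb E\|Bg\|_*^2\le K(X)^2$.

Let $\sigma_i$ be the singular values of $B$, and apply (4) in its left singular basis. Then $\sum_i\sigma_ig_i'e_i$ has the law of $Bg$, and
$$\frac\ell{\sqrt\pi}\le\frac{\sum_i\sigma_i}{\sqrt\pi}\le\mathbb E\Big\langle\xi,\sum_i\sigma_ig_i'e_i\Big\rangle\le K(X)\big(\mathbb E\|\xi\|^2\big)^{1/2}.\qquad∎$$

## Appendix D. Analysis of Data Reconstruction in General Metric Spaces

### D.1 Lower Bound: Proof of Theorem 10

*The space.* Let $m=d-1$. Take a 3-regular expander on $2^m$ vertices (see Hoory et al., 2006). For a universal $C_1$, every function on its vertices satisfies
$$\operatorname{Var}f\le C_1\,\mathbb E_{x\sim y}(f(x)-f(y))^2,$$
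where vertices and edges are drawn uniformly. Let $\Delta$ be its diameter. A ball of radius $m/4$ has at most $3\cdot2^{m/4}$ vertices, so $\Delta>m/4$.

Let $\mathcal Z$ consist of one copy of the graph for each $k\in\mathbb Z$, with distances in copy $k$ multiplied by $2^k$. Points of copies $k<l$ are at distance $2^l\Delta$. This is a discrete metric space, and hence locally compact.

A ball of radius $2r$ either lies in one copy, or is the union of all copies up to some $l$ with $2^l\Delta\le2r$. In the second case, the copies below $l$ together have diameter at most $r$. In both cases $2^m+1\le2^d$ balls of radius $r$ cover it.

*The information bound.* Put $a_0=c_2\min\{1,\sqrt{m/n}\}$ for a small constant $c_2$. Choose $k$ with $a:=\epsilon2^k\in[a_0/2,a_0]$, and let $Z$ be uniform on copy $k$.

For each output $h$, the function $f=p(\cdot,h)$ satisfies $|f(x)-f(y)|\le2af(x)$ along edges. Hence $\operatorname{Var}f\le4C_1a^2\,\mathbb Ef^2$. For small $c_2$ this gives $\operatorname{Var}f\le8C_1a^2(\mathbb Ef)^2$. Bounding KL divergence by $\chi^2$ divergence,
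$$I(Z;H_{1:n})\le n\int\frac{\operatorname{Var}p(Z,h)}{\mathbb E\,p(Z,h)}\,d\nu(h)\le8C_1na^2\le\frac m{10}.$$

At most $3\cdot2^{m/4}$ points of copy $k$ lie within distance $2^km/4$ of $\hat z$. By Lemma 15 and $m\ge8$, the target is among them with probability at most $1/2$. The mean squared error is therefore at least $\frac12(am/4\epsilon)^2$. ∎

### D.2 Upper Bound: Proof of Theorem 11

It suffices to construct a $2\epsilon$-mDP learner and then rescale $\epsilon$. Let $N_R$ be a maximal $R$-separated subset of $\mathcal Z$. Put $\lambda_R=10d/R$ and $R_*=20d/\epsilon$. Write $\mathsf{BC}(P,Q)=\int\sqrt{dP\,dQ}$ for the Bhattacharyya affinity.

*Coarse location.* Let $E_R(z)$ be the distribution on $N_R$ with weights proportional to $e^{-\lambda_R\rho(z,y)}$. This is the exponential mechanism (McSherry and Talwar, 2007), and it is $2\lambda_R$-mDP. For integers $k\ge2$,
$$\mathbb P_{y\sim E_R(z)}[\rho(z,y)\ge kR]\le\sum_{j\ge k}(4j+4)^de^{-10d(j-1)}\le e^{-3k}.\tag{5}$$
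Thus $E_{R_*}$ is $\epsilon$-mDP and has mean squared error $O(d^2/\epsilon^2)$. This proves the theorem for $n\le C_0dL$, where $C_0$ is a large constant. From now on, assume $n>C_0dL$.

If $\rho(z,z')\ge4R_*$, apply (5) at both points with $k=\lfloor\rho(z,z')/2R_*\rfloor$. This gives
$$\mathsf{BC}(E_{R_*}(z),E_{R_*}(z'))\le2e^{-3k/2}\le e^{-\rho(z,z')/(4R_*)}.\tag{6}$$

*One bit at scale $R\le R_*$.* Draw independent standard Gumbel variables $\gamma_y$ and uniform signs $s_y$, for $y\in N_R$. Define
$$h_y(z)=\gamma_y-\lambda_R\rho(z,y),\qquad m_y=h_y-\sup_{y'\ne y}h_{y'},\qquad f=\sum_ys_y\min\{1,(m_y)_+\}.$$
At most one term of $f$ is nonzero at each point, so $|f|\le1$. Each term is $2\lambda_R$-Lipschitz. For $y\ne y'$ we also have $m_y(z)+m_{y'}(z')\le2\lambda_R\rho(z,z')$. Hence $f$ is $2\lambda_R$-Lipschitz.

Let $B_R(z)$ release $(\gamma,s)$ together with a $\pm1$ bit of mean $af(z)$, where $a=R/(2R_*)\le1/2$. The functions $\log(1\pm af)$ are Lipschitz with constant $4a\lambda_R=\epsilon$. So $B_R$ is $\epsilon$-mDP.

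The Gumbel-max identity gives
$$\mathbb P[m_y(z)>0]=E_R(z)(y),\qquad \mathbb P[m_y(z)\ge1]\ge e^{-1}E_R(z)(y).$$
Suppose $\rho(z,z')\ge4R$. By (5), with probability at least $e^{-1}(1-e^{-6})-e^{-6}\ge1/3$, some $y$ has $m_y(z)\ge1$ and $m_y(z')\le0$. Averaging over the signs gives $\mathbb E(f(z)-f(z'))^2\ge1/3$.

Two bits with means $\alpha,\alpha'$ have affinity at most $1-(\alpha-\alpha')^2/8$. Therefore
$$\mathsf{BC}(B_R(z),B_R(z'))\le1-\frac{R^2}{96R_*^2}.\tag{7}$$

*The learner.* Let $R_0=R_*\sqrt{C_0dL/n}$ and $R_j=2^jR_0$. The learner releases a sample of $E_{R_*}(z)$. It also draws and releases an index $j\ge0$, chosen with probability $2^{-j-1}$. If $R_j\le R_*$, it releases an independent sample of $B_{R_j}(z)$. This learner is $2\epsilon$-mDP.

Let $\rho=\rho(z,z')\ge4R_0$. If $\rho<4R_*$, apply (7) to the index $j$ with $4R_j\le\rho<8R_j$. Otherwise apply (6). In both cases $\mathsf{BC}(P_z,P_{z'})\le\exp(-cR_0\rho/R_*^2)$. Hence
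$$\mathsf{BC}(P_z^n,P_{z'}^n)\le\exp(-cC_0dL\,\rho/R_0).\tag{8}$$

*The adversary.* Let $\tau=1/(\epsilon\sqrt n)$, so that $R_0/\tau=20d\sqrt{C_0dL}$. The adversary maximizes the likelihood over $N_\tau$.

First suppose the target is $z_0\in N_\tau$. A point $y$ has likelihood at least that of $z_0$ with probability at most $\mathsf{BC}(P_{z_0}^n,P_y^n)$. By (8), for integers $k\ge4$, the probability that this happens for some $y\in N_\tau$ with $\rho(y,z_0)\ge kR_0$ is at most
$$\sum_{i\ge k}\big(4(i+1)R_0/\tau\big)^d\,e^{-cC_0dLi}\le e^{-k},$$
provided $C_0$ is large. Bounded subsets of $N_\tau$ are finite, so a maximizer exists almost surely. It satisfies $P_{z_0}^n[\rho(\hat z,z_0)\ge kR_0]\le e^{-k}$.

For a general target $z$, take $z_0\in N_\tau$ within distance $\tau$. The ratio $dP_z/dP_{z_0}$ has mean $1$ and lies between $e^{-2/\sqrt n}$ and $e^{2/\sqrt n}$. Its second moment is therefore at most $1+C/n$. By Cauchy–Schwarz, $P_z^n(T)\lesssim P_{z_0}^n(T)^{1/2}$ for every event $T$. It follows that
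$$\mathbb E\,\rho(\hat z,z)^2\lesssim R_0^2\asymp\frac{d^3L}{n\epsilon^2}.\qquad∎$$

## Appendix E. Related Literature

Balle et al. (2022) and Guo et al. (2022) bound reconstruction from a single private release. Cairney-Leeming et al. (2026) show that, under zero-concentrated DP, Euclidean reconstruction becomes possible when the privacy budget is of the order of the dimension. For a single metric DP release, Koufogiannis et al. (2015) study optimal noise in $\ell_1$ and $\ell_2$, and Boedihardjo et al. (2024) describe the attainable accuracy through metric entropy. Our results show that metric entropy no longer determines the accuracy once releases are repeated. Nikolov and Tang (2024) use a related optimization over Gaussian covariances for unbiased private mean estimation.

Fisher information was used for lower bounds under local privacy by Barnes et al. (2020), and for reconstruction by Guo et al. (2022). Aras et al. (2019) bound mutual information by Fisher information under log-Sobolev or log-concavity assumptions. Lemma 16 needs neither assumption. The exchange of $V$ and $V'$ in its proof is the Nishimori identity, and revealing a Gaussian observation is a standard device in stochastic localization (El Alaoui and Montanari, 2022).

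The idea of deriving Gaussian width bounds from the hardness of estimating a shift, which we use in Lemma 18, is taken from Zadik (2026) and Pathak and Zhivotovskiy (2026). The duality step in Theorem 9 follows Figiel and Tomczak-Jaegermann (1979).

The learner of Theorem 11 combines padded partitions of doubling spaces (Gupta et al., 2003), random shifts (Miller et al., 2013) and random signs (Rao, 1999). The use of expanders as an obstruction goes back to Linial et al. (1995). Our cubic exponent parallels the $O(\log^{3/2}M)$ error that Steinke (2025) obtains for selecting among $M$ candidates with Gaussian queries. Leeman and Manurangsi (2025) reduce that error to $\tilde O(\log M)$ by a recursive adaptive method, so we do not expect Theorem 10 to extend to adaptive adversaries.
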